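\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{array}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iC}{\mathcal{C}}
\newcommand{\iI}{\mathcal{I}}
\newcommand{\iN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Exact Baum--Katz thresholds]{Exact Baum--Katz thresholds under $k$-wise independence and $k$-wise negative dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $k\geq 2$, $0<r<2$ and $p\geq r$. We determine when a bound $\sup_n \E(|X_n|^qf(|X_n|))<\infty$ makes the series $\sum_n n^{p/r-2}\P(\max_{i\leq n}|S_i|>\eps n^{1/r})$ converge for all $\eps>0$ and all centered, $k$-wise independent sequences. We find both the critical exponent $q$ and the exact condition on the non-decreasing function $f$, which solves a problem of Balka and T\'om\'acs. For $r<1$ the exponent is finite but may exceed $p$. For $r\geq 1$ it equals $p$ if $p-r<\lfloor k/2\rfloor(2-r)$, and otherwise even boundedness is insufficient. We also find the exact thresholds for $k$-wise negatively orthant dependent sequences and, when $p>2$, for martingale differences whose absolute values have one of these two $k$-wise properties. For each of the two properties we characterize the laws for which every identically distributed sequence with that property obeys the Baum--Katz theorem.
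\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and related results}

Given random variables $\{X_n\}_{n\geq 1}$, write $S_n=X_1+\dots+X_n$ and $M_n=\max_{i\leq n}|S_i|$. Throughout, $0<r<2$ and $p\geq r$. We study the two properties
\begin{equation}\label{M}
\sum_{n=1}^\infty n^{p/r-2}\P(M_n>\eps n^{1/r})<\infty\quad\text{for all }\eps>0, \tag{M}
\end{equation}
\begin{equation}\label{S}
\sum_{n=1}^\infty n^{p/r-2}\P(|S_n|>\eps n^{1/r})<\infty\quad\text{for all }\eps>0. \tag{S}
\end{equation}
They measure the speed of convergence in the law of large numbers. Our question is how much integrability they require when the dependence is controlled only among $k$ variables at a time.

The starting point is the i.i.d.\ case, see \cite{BK,C} or \cite[Chapter~6]{G}.

\begin{theorem}[Baum--Katz, Chow]\label{t:BK}
For an i.i.d.\ sequence, each of \eqref{M} and \eqref{S} holds if and only if $\E|X_1|^p<\infty$ and, in case $r\geq 1$, also $\E X_1=0$.
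\end{theorem}

We use the following notions of negative dependence, see \cite{EG,JP}.

\begin{definition}
A finite family $\{X_i\}$ is \emph{negatively associated} (NA) if any two coordinatewise non-decreasing functions of disjoint subfamilies have non-positive covariance, whenever it exists. It is \emph{negatively orthant dependent} (NOD) if for all real $x_i$
\[
\P\Big(\bigcap_i\{X_i>x_i\}\Big)\leq\prod_i\P(X_i>x_i),\qquad
\P\Big(\bigcap_i\{X_i\leq x_i\}\Big)\leq\prod_i\P(X_i\leq x_i).
\]
A sequence is NA if all its finite subfamilies are. A family is \emph{$k$-wise} independent, NA, or NOD if all its subfamilies with at most $k$ members have the respective property.
\end{definition}

Independence implies NA, and NA implies NOD. For $k=2$, being $k$-wise NOD is the same as being pairwise negatively quadrant dependent.

Balka and T\'om\'acs \cite{BT} replaced identical distribution by a uniform moment bound and located the threshold exactly. Their main theorem and its converse \cite[Theorems~1.15 and~6.5]{BT} read as follows. Here and below, $f\colon[0,\infty)\to(0,\infty)$ is a non-decreasing function.

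\begin{theorem}[Balka--T\'om\'acs]\label{t:BT}
Suppose that $\sum_n 1/f(2^n)<\infty$ and that $\sup_n\E(|X_n|^pf(|X_n|))<\infty$. Then \eqref{M} holds in each of these cases:
\begin{enumerate}[(i)]
\item $p\leq 1$ and $r<1$;
\item $\{X_n\}$ is a martingale difference sequence, and $1<p\leq 2$ or $r=p=1$;
\item $\{X_n\}$ is centered and NA, and $p\geq 2$.
\end{enumerate}
If $\sum_n 1/f(2^n)=\infty$, then for all $0<r<2$ and $p\geq r$ some independent, centered sequence satisfies the same moment bound and violates \eqref{S}.
\end{theorem}

They also showed that $p$ has to be replaced by $(p-r)/(1-r)$ for arbitrary sequences if $r<1<p$, and by $2(p-r)/(2-r)$ for martingale differences if $p>2$. In \cite[Problem~1.17]{BT} they asked whether centered, $k$-wise independent sequences have such a critical exponent when $p\geq 2$, and whether it always equals $p$.

Several results bear on this problem. For $1\leq p<2$, Dzung and Th\`anh \cite{DT} used a method of Rio \cite{R} to prove \eqref{M} for centered, pairwise NOD sequences that are stochastically dominated by a variable in $L^p$. For $r=1$ and $p=2$, Szynal \cite{Sz} showed that the sufficiency of the moment condition for \eqref{S} in Theorem~\ref{t:BK} survives under $4$-wise independence but not under pairwise independence. Th\`anh \cite{T1} obtained the maximal version under $4$-wise independence. Later he proved a Baum--Katz theorem for random fields with $1\leq r<2\leq p$, assuming a Rosenthal inequality of order $2\ell$ with $p-r<\ell(2-r)$, see \cite[Theorem~1.3]{T2}. These positive results concern ranges in which the moment condition of the independent case remains sufficient. We know of no earlier determination of the threshold outside them.

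\subsection{The results of the paper}

Fix an integer $k\geq 2$. Let $\iI_k$ and $\iN_k$ be the classes of $k$-wise independent and of $k$-wise NOD families. Let $\iC$ be one of the two, and put
\[
\ell=\lfloor k/2\rfloor\quad\text{if }\iC=\iI_k,\qquad \ell=1\quad\text{if }\iC=\iN_k.
\]

\begin{definition}\label{d:q}
The \emph{critical exponent} $q=q(r,p)$ and the \emph{secondary exponent} $s=s(r,p)$ of $\iC$ are defined as follows. If $r<1$, let
\[
(q_*,s_*)=
\begin{cases}
\left(\dfrac{p-r}{k(1-r)},\ k\right) & \text{if } p\geq (k+1)r,\\[3mm]
\left(\dfrac{p-(\ell+1)r}{(k-\ell)(1-r)},\ k-\ell\right) & \text{if } p<(k+1)r,
\end{cases}
\]
and set $(q,s)=(q_*,s_*)$ if $q_*>p$, and $(q,s)=(p,1)$ if $q_*\leq p$. If $r\geq 1$, set $(q,s)=(p,1)$ if $p-r<\ell(2-r)$, and $q=\infty$ otherwise.
\end{definition}

Our main theorem covers all values of $k$, $r$ and $p$.

\begin{theorem}\label{t:main}
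Let $k\geq 2$, $0<r<2$, $p\geq r$ and $\iC\in\{\iI_k,\iN_k\}$. If $q<\infty$, then the following are equivalent:
\begin{enumerate}[(1)]
\item $\sum_{n=1}^\infty f(2^n)^{-s}<\infty$;
\item \eqref{M} holds for every centered sequence in $\iC$ with $\sup_n\E(|X_n|^qf(|X_n|))<\infty$;
\item \eqref{S} holds for every such sequence.
\end{enumerate}
For $r<1$ the word ``centered'' may be omitted. If $q=\infty$, then \eqref{S} fails for some sequence in $\iC$ of symmetric $\pm1$-valued variables. When $\iC=\iN_k$, all counterexamples can be chosen $k$-wise NA.
\end{theorem}

This answers the problem of Balka and T\'om\'acs. A finite critical exponent for $k$-wise independent sequences exists precisely when $r<1$ or $p-r<\lfloor k/2\rfloor(2-r)$, and it can be larger than $p$. The smaller order term can change too: with $\log^+x=\max\{1,\log x\}$, the function $f(x)=(\log^+x)^\tau$ suffices exactly when $\tau>1/s$. Table~\ref{table} gives two examples. In the first one, $3$-wise independence is strictly better than pairwise independence.

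\begin{table}[ht]
\caption{The pair $(q,s)$ for two choices of $(r,p)$. The entry $\infty$ means that $q=\infty$.}
\label{table}
\setlength{\extrarowheight}{2pt}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(r,p)$ & Class & $k=2$ & $k=3$ & $k=4$ & $k\geq 5$\\
\hline
$(9/10,3)$ & $\iI_k$ & $(21/2,2)$ & $(6,2)$ & $(3,1)$ & $(3,1)$\\
$(9/10,3)$ & $\iN_k$ & $(21/2,2)$ & $(6,2)$ & $(4,3)$ & $(3,1)$\\
\hline
$(1,2)$ & $\iI_k$ & $\infty$ & $\infty$ & $(2,1)$ & $(2,1)$\\
$(1,2)$ & $\iN_k$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

There is also an exact counterpart of Theorem~\ref{t:BK}. One range of parameters behaves differently in it, and we call
\[
k=p=2,\qquad 2/3<r<1
\]
the \emph{exceptional case}. There $(q,s)=(2,1)$.

\begin{theorem}\label{t:id}
Let $k,r,p,\iC$ be as in Theorem~\ref{t:main}, and let $X$ be a random variable with $\P(X=0)<1$. The following are equivalent:
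\begin{enumerate}[(1)]
\item $q<\infty$ and
\begin{equation}\label{e:Lor}
\sum_{h=0}^\infty\left(2^{hq}\,\P(|X|>2^h)\right)^s<\infty;
\end{equation}
moreover, $\E X=0$ if $r\geq 1$, and $\E(X^2\log^+|X|)<\infty$ in the exceptional case;
\item \eqref{M} holds for every sequence in $\iC$ whose members have the law of $X$;
\item \eqref{S} holds for every such sequence.
\end{enumerate}
\end{theorem}

Condition \eqref{e:Lor} says that $X$ lies in the Lorentz space $L^{q,qs}$, which is $L^p$ when $q=p$.

Our third theorem concerns martingales in the range $p>2$.

\begin{theorem}\label{t:MDS}
Let $k\geq 2$, $0<r<2<p$ and $\iC\in\{\iI_k,\iN_k\}$. Put $\tilde q=2q(r/2,p/2)$ and $\tilde s=s(r/2,p/2)$. The following are equivalent:
\begin{enumerate}[(1)]
\item $\sum_{n=1}^\infty f(2^n)^{-\tilde s}<\infty$;
\item \eqref{M} holds for every martingale difference sequence with $\{|X_n|\}\in\iC$ and $\sup_n\E(|X_n|^{\tilde q}f(|X_n|))<\infty$;
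\item \eqref{S} holds for every such sequence.
\end{enumerate}
For $\iC=\iI_k$ the counterexample can itself be chosen $k$-wise independent.
\end{theorem}

Substituting formally $k=1$ and $\ell=0$ in Theorems~\ref{t:main} and~\ref{t:MDS} gives the exponents of \cite{BT} for arbitrary sequences and for martingale differences. For $k\geq 2$ we have $q_*\leq(p-r)/(k(1-r))$, see \eqref{e:qstar}, so $(q,s)=(p,1)$ whenever $r\leq 1-1/k$. We obtain the following consequences for Theorem~\ref{t:BT}.

\begin{corollary}
Keep the assumptions on $f$ and the moment bound of Theorem~\ref{t:BT}.
\begin{enumerate}[(a)]
\item If $r<1$, then NA in part (iii) can be relaxed to $k$-wise NOD, for any $k\geq\max\{2,1/(1-r)\}$. If $r\geq 1$, it cannot be relaxed to $k$-wise NA for any $k$.
\item Part (ii) extends to all $p>2$ if $\{|X_n|\}$ is $k$-wise NOD and $r\leq 2-2/k$. In particular, it does so for pairwise independent martingale differences when $r\leq 1$.
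\end{enumerate}
\end{corollary}

The formulas for $r<1$ have a simple source. A sum of $n$ terms reaches $n^{1/r}$ if all of them reach $n^{1/r-1}$. If each does so with probability $\pi\leq 1/2$, then within $\iC$ all can do so together with probability of order $\min\{\pi^k,\pi^{k-\ell}n^{-\ell}\}$. For $\iI_k$ this order is known from the work of Benjamini, Gurel-Gurevich and Peled \cite{BGP} and of Peled, Yadin and Yehudayoff \cite{PYY}. We show that this event and a single large term are the only obstructions, except in the exceptional case of Theorem~\ref{t:id}, where many intermediate scales contribute.

Section~\ref{s:pr} collects standard tools. Section~\ref{s:tl} contains a tail inequality and the finite constructions. Theorems~\ref{t:main} and~\ref{t:id} are proved in Section~\ref{s:kw}, and Theorem~\ref{t:MDS} in Section~\ref{s:MDS}. Subsection~\ref{ss:Rio} is an adaptation of the argument of \cite{R,DT,T2}, included for completeness, and we claim no novelty for it.

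\section{Preliminaries}\label{s:pr}

We write $a\lesssim b$ if $a\leq cb$, where $c$ depends only on the parameters, laws and moment bounds that have been fixed. The indicator of an event $E$ is $I(E)$. We abbreviate
\[
\alpha=1/r-1,\qquad\beta=p/r-1.
\]
Let $r<1$. Then $p\geq(k+1)r$ means $\beta\geq k$, and
\begin{equation}\label{e:qstar}
\alpha q_*=\min\left\{\frac{\beta}{k},\frac{\beta-\ell}{k-\ell}\right\},
\end{equation}
where the first entry is the minimum exactly when $\beta\geq k$. Hence $\alpha q_*\leq\max\{\beta-1,0\}$, which is at most $\alpha p$ if $p\leq 2$. In particular, $q>p$ implies $p>2$ when $r<1$. Also, $q=\infty$ implies $p\geq 2$.

By monotonicity, the convergence of $\sum_n f(2^{cn})^{-s}$ does not depend on $c>0$. We say that $\xi\geq 0$ \emph{dominates} $\{X_n\}$ if $\P(|X_n|>t)\leq\P(\xi>t)$ for all $n$ and $t$. Then $\E g(|X_n|)\leq\E g(\xi)$ for every non-decreasing $g\geq 0$.

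The next properties are standard, see \cite{EG,JP}.

\begin{fact}\label{f:nd}
\begin{enumerate}[(i)]
\item If $\{X_i\}\in\iC$ and the functions $g_i$ are all non-decreasing or all non-increasing, then $\{g_i(X_i)\}\in\iC$.
\item Non-negative NOD variables satisfy $\E\prod_iZ_i\leq\prod_i\E Z_i$. Two square integrable NOD variables have non-positive covariance.
\item A union of mutually independent NA families is NA. Non-decreasing functions of disjoint subfamilies of an NA family are NA. A uniformly random permutation of a fixed vector is NA.
\end{enumerate}
\end{fact}

If $\{Y_i\}_{i\leq n}\in\iC$ are bounded and $1\leq\lambda\leq\ell$ is an integer, then
\begin{equation}\label{e:Ros}
\E\Big(\sum_i(Y_i-\E Y_i)\Big)^{2\lambda}\lesssim\sum_i\E Y_i^{2\lambda}+\Big(\sum_i\E Y_i^2\Big)^\lambda.
\end{equation}
For $\lambda=1$ this follows from Fact~\ref{f:nd}~(ii). For $\lambda\geq 2$ we have $\iC=\iI_k$ and $2\lambda\leq k$. The left side is then the same as for independent variables, and Rosenthal's inequality \cite{Ro} applies.

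\begin{fact}\label{f:sum}
If $\xi\geq 0$ and $j>p$, then, uniformly in $\eps>0$,
\[
\sum_{n\geq 1}n^{\beta}\,\E\min\Big\{\frac{\xi}{\eps n^{1/r}},1\Big\}^j\lesssim\eps^{-p}\,\E\xi^p,\qquad
\sum_{h\geq 0}2^{hp/r}\,\E\min\Big\{\frac{\xi}{2^{h/r}},1\Big\}^j\lesssim\E\xi^p.
\]
\end{fact}

To see this, fix the value of $\xi$ and split each sum where the fraction crosses $1$.

\section{Technical lemmas}\label{s:tl}

In Lemmas~\ref{l:tail}--\ref{l:ones} the constants depend only on $k$. The first estimate below uses elementary symmetric polynomials as in Schmidt, Siegel and Srinivasan \cite{SSS}. For odd $k$ and $\iC=\iI_k$, the second uses a polynomial with a simple root at $0$, as in \cite{BGP,PYY}.

\begin{lemma}\label{l:tail}
Let $\{Z_i\}_{i\leq n}\in\iC$ take values in $[0,1]$. Put $T=\sum_iZ_i$ and $\mu_j=\sum_i\E Z_i^j$, and assume $\mu_1\leq 1$. Then
\begin{align}
\P(T\geq k)&\leq\mu_1^k,\label{e:t1}\\
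\P(T\geq k)&\lesssim\sum_{t=1}^{k-\ell}\ \sum_{\substack{j_1+\dots+j_t=k\\ j_1,\dots,j_t\geq 1}}\mu_{j_1}\cdots\mu_{j_t}.\label{e:t2}
\end{align}
\end{lemma}

\begin{proof}
Let $e_j$ be the $j$th elementary symmetric polynomial of the $Z_i$. Since $Z_i\leq 1$, we have $(j+1)e_{j+1}\geq(T-j)e_j$. So $e_k\geq 1$ on $\{T\geq k\}$, while $\E e_k\leq\mu_1^k$ by Fact~\ref{f:nd}. This proves \eqref{e:t1}.

Write $\mu=\mu_1$. For \eqref{e:t2} we use a polynomial $P$ with $P\geq 0$ on $[0,\infty)$ and $P\geq 1$ on $[2,\infty)$, so that $\P(T\geq k)\leq\E P(T)$.

If $\iC=\iN_k$, take $P(z)=z^k-\mu^k-k\mu^{k-1}(z-\mu)$. It is non-negative by convexity, and $P(z)\geq(z-\mu)^k$ for $z\geq\mu$. Moreover $\E P(T)=\E T^k-\mu^k$. Expand $T^k$ and apply Fact~\ref{f:nd}. The terms with $k$ distinct indices contribute at most $\mu^k$. The others have $t\leq k-1$ distinct indices, and grouping them by multiplicities gives \eqref{e:t2}.

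If $\iC=\iI_k$, take $P(z)=z^{k-2\ell}(z-\mu)^{2\ell}$ and let $W=T-\mu$. Then $\E P(T)=\E W^k$ for even $k$, and $\E P(T)=\E W^k+\mu\,\E W^{k-1}$ for odd $k$. When these powers are expanded in the variables $Z_i-\E Z_i$, a term has mean zero unless each of its indices occurs at least twice. The remaining terms have at most $\ell$ distinct indices. As $\E|Z_i-\E Z_i|^j\leq 2^j\E Z_i^j$, we obtain products with at most $\ell$ factors for even $k$ and at most $\ell+1$ factors for odd $k$. In both cases this number is $k-\ell$.
\end{proof}

For the counterexamples, call a family \emph{admissible} if it is $k$-wise independent in the case $\iC=\iI_k$, and $k$-wise NA in the case $\iC=\iN_k$. Admissible families belong to $\iC$. They stay admissible when all signs are changed, and a union of mutually independent admissible families is admissible. Put $K=4(k+1)^2$.

\begin{lemma}\label{l:bits}
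Let $m,\nu,y$ be integers with $K\leq\nu\leq m/2$ and $(k+1)\sqrt\nu\leq y\leq m-\nu$. There are admissible $\{0,1\}$-valued variables $B_1,\dots,B_m$ with a common mean $\pi$ such that $\nu\leq m\pi\leq\nu+\sqrt\nu$ and
\[
\P\Big(\sum_{i=1}^mB_i=\nu+y\Big)\gtrsim\Big(\frac\nu m\Big)^{k-2\ell}\Big(\frac\nu{y^2}\Big)^\ell.
\]
If $\iC=\iI_k$, then we may take $m\pi=\nu$.
\end{lemma}

\begin{proof}
We prescribe the law of $N=\sum_iB_i$ and, given $N$, let $\{i:B_i=1\}$ be a uniformly random set of size $N$. Put $\delta=c(\nu/m)^{k-2\ell}(\nu/y^2)^\ell$ with a small constant $0<c\leq 1/2$.

\emph{The case $\iC=\iI_k$.} Let $b$ be the binomial law with parameters $m$ and $\nu/m$. It suffices that $N$ has the same first $k$ moments as $b$, because then any $j\leq k$ of the $B_i$ equal $1$ with probability $(\nu/m)^j$.

The mode of $b$ is $\nu$ and its variance is at most $\nu$, so $b(\nu)\gtrsim\nu^{-1/2}$ by Chebyshev's inequality. For $\nu<j\leq\nu+(k+1)\sqrt\nu$ we have
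\[
\frac{b(j)}{b(j-1)}=\frac{m-j+1}{m-\nu}\cdot\frac\nu j\geq\Big(1-\frac{k+1}{\sqrt\nu}\Big)^2\geq 4^{-2(k+1)/\sqrt\nu}.
\]
Therefore
\begin{equation}\label{e:loc}
b(j)\gtrsim\nu^{-1/2}\qquad\text{for }\nu\leq j\leq\nu+(k+1)\sqrt\nu.
\end{equation}

Let $d=\lfloor\sqrt\nu\rfloor$. For each integer $0\leq u<d$ let $\Lambda_u$ consist of the \emph{inner points} $\nu+u+id$ with $0\leq i\leq 2\ell$, the larger point $\nu+y$, and also the point $0$ if $k$ is odd. Then $|\Lambda_u|=k+2$. The divided difference weights
\[
w(z)=\prod_{z'\in\Lambda_u\setminus\{z\}}(z-z')^{-1},\qquad z\in\Lambda_u,
\]
annihilate all polynomials of degree at most $k$. Define a signed measure on $\Lambda_u$ by $\rho_u(z)=w(z)/w(\nu+y)$. If $k$ is odd, then $\rho_u(0)>0$, since $w(0)$ has $k+1$ negative factors and $w(\nu+y)>0$. At an inner point $z$,
\[
|\rho_u(z)|=\prod_{z'\in\Lambda_u\setminus\{z,\nu+y\}}\frac{\nu+y-z'}{|z-z'|}\leq\Big(\frac yd\Big)^{2\ell}\Big(\frac m\nu\Big)^{k-2\ell}.
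\]
Different values of $u$ have different inner points, and all of these lie in the range of \eqref{e:loc}. So $b+(\delta/d)\sum_u\rho_u$ is non-negative if $c$ is small. It has the same moments of orders $0,\dots,k$ as $b$, and mass at least $\delta$ at $\nu+y$. We take it as the law of $N$.

\emph{The case $\iC=\iN_k$.} Let $N=\nu+y$ with probability $\delta$, and $N=\nu$ otherwise. Then $m\pi-\nu=\delta y\leq\sqrt\nu$. Let $A,A'$ be disjoint index sets with $|A|+|A'|\leq k$, and let $g$ and $g'$ be non-decreasing functions of $(B_i)_{i\in A}$ and $(B_i)_{i\in A'}$. We must show that $\Cov(g,g')\leq 0$. By decomposing into level sets, we may assume that $g,g'$ are non-constant and $\{0,1\}$-valued. Let the subscripts $0$ and $1$ indicate conditioning on $N=\nu$ and on $N=\nu+y$. Then
\[
\Cov(g,g')=(1-\delta)\Cov_0(g,g')+\delta\Cov_1(g,g')+\delta(1-\delta)(\E_1g-\E_0g)(\E_1g'-\E_0g').
\]
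Both conditional covariances are non-positive by Fact~\ref{f:nd}~(iii). Coupling the two random sets so that one contains the other, we see that each difference of means is at most $ky/m$ in absolute value. The last term is thus at most $ck^2\nu^{k-1}/m^k$, and it remains to prove
\begin{equation}\label{e:cov}
-\Cov_0(g,g')\gtrsim\nu^{k-1}/m^k.
\end{equation}

Under $\P_0$, the variables $g,g'$ are conditionally independent given $J=\sum_{i\in A}B_i$. The function $G(j)=\E_0(g\mid J=j)$ is non-decreasing, with $G(0)=0$ and $G(|A|)=1$. The function $G'(j)=\E_0(g'\mid J=j)$ is non-increasing. Hence
\begin{align*}
-\Cov_0(g,g')&=\sum_{i<j}\P_0(J=i)\P_0(J=j)(G(j)-G(i))(G'(i)-G'(j))\\
&\geq\P_0(J=0)\,\P_0(J=|A|)\,(G'(0)-G'(1)).
\end{align*}
Since $2k\leq\nu\leq m/2$, we have $\P_0(J=0)\geq 4^{-k}$ and $\P_0(J=|A|)\geq(\nu/(2m))^{|A|}$.

View $g'$ as a function of subsets of $A'$. Choose $D\subset A'$ and $i_0\in A'\setminus D$ with $g'(D)=0$ and $g'(D\cup\{i_0\})=1$. Order the indices outside $A$ uniformly at random. Then $G'(0)-G'(1)$ is the probability that $g'$ changes when the $\nu$th index is added to the first $\nu-1$. This happens if $i_0$ is in position $\nu$, the elements of $D$ come earlier, and the other elements of $A'$ come later. That event has probability at least $m^{-1}(\nu/(2m))^{|A'|-1}$. Multiplying the three bounds gives \eqref{e:cov}.
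\end{proof}

For $\iC=\iI_k$ the next lemma also follows from \cite{BGP,PYY}.

\begin{lemma}\label{l:ones}
For all $m\geq 1$ and $0\leq\pi_0\leq 1$ there are admissible $\{0,1\}$-valued variables $B_1,\dots,B_m$ with a common mean $\pi\leq\pi_0$ such that
\[
\P(B_1=\dots=B_m=1)\gtrsim\min\{\pi_0^k,\ \pi_0^{k-\ell}m^{-\ell}\}.
\]
\end{lemma}

\begin{proof}
Assume $\pi_0>0$ and let $\nu=\lfloor m\pi_0/2\rfloor$. If $\nu\geq K$, apply Lemma~\ref{l:bits} with $y=m-\nu$. Otherwise $m<2K/\pi_0$, and we use Joffe's construction \cite{J}. Take a field with $L\in[2K/\pi_0,4K/\pi_0]$ elements and fix $m$ distinct points in it. Let $B_i$ indicate that a uniformly random polynomial of degree less than $k$ vanishes at the $i$th point. These variables are $k$-wise independent with mean $1/L$, and all equal $1$ with probability at least $L^{-k}$.
\end{proof}

We pass from indicators to a prescribed law as follows. Let $X$ have quantile function $F^{-1}$, and let $B_i$ be admissible indicators with mean $\pi$. Let $U_i$ be i.i.d.\ uniform on $(0,1)$ and independent of the indicators. Define
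\begin{equation}\label{e:quant}
X_i=\begin{cases}F^{-1}((1-\pi)U_i)&\text{if }B_i=0,\\ F^{-1}(1-\pi+\pi U_i)&\text{if }B_i=1.\end{cases}
\end{equation}
Each $X_i$ has the law of $X$ and is a non-decreasing function of $(B_i,U_i)$, so $\{X_i\}$ is admissible. If $\pi\leq\P(X\geq a)$, then $B_i=1$ implies $X_i\geq a$.

All counterexamples below are built from \emph{blocks} $\{X_i:4^j\leq i<2\cdot 4^j\}$. We specify an admissible joint law on each block with $j$ large. The blocks and the variables outside them are taken mutually independent, with the required marginal laws. The whole sequence is then admissible. Let $T_j$ be the sum of the $j$th block.

\begin{lemma}\label{l:glue}
Suppose that for some $\kappa>0$ we have $\P(T_j\leq\kappa4^{j/r})\geq 1/2$ for all large $j$, and
\[
\sum_j4^{j\beta}\,\P(T_j\geq 2\kappa4^{j/r})=\infty.
\]
Then \eqref{S} fails.
\end{lemma}

\begin{proof}
Let $x=\kappa4^{j/r}$ with $j$ large, and let $2\cdot4^j\leq n<4^{j+1}$. The variable $R=S_n-T_j$ is independent of $T_j$. We have $|S_n|\geq x/2$ if $R\geq-3x/2$ and $T_j\geq 2x$, and also if $R<-3x/2$ and $T_j\leq x$. So $\P(|S_n|\geq x/2)\geq\P(T_j\geq 2x)/2$. Summing over $n$ and $j$ shows that the series in \eqref{S} diverges for $\eps=\kappa4^{-1/r}/2$.
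\end{proof}

If $r<1$ and $\sup_n\E|X_n|<\infty$, then the first hypothesis of Lemma~\ref{l:glue} holds for every $\kappa$ by Markov's inequality.

\section{$k$-wise independent and $k$-wise NOD random variables}\label{s:kw}

In this section we prove two sufficient conditions for \eqref{M}, give three counterexamples, and deduce Theorems~\ref{t:main} and~\ref{t:id}.

\subsection{The case $p-r<\ell(2-r)$}\label{ss:Rio}

\begin{theorem}\label{t:Rio}
Let $p-r<\ell(2-r)$. Let $\{X_n\}\in\iC$ be dominated by $\xi$ with $\E\xi^p<\infty$, and let it be centered if $r\geq 1$. Then \eqref{M} holds.
\end{theorem}

\begin{proof}
Put $b_h=2^{h/r}$. It suffices to prove that
\[
\sum_H2^{H\beta}\,\P\Big(\max_{j<2^H}|S_j|>\eps b_H\Big)<\infty\qquad\text{for all }\eps>0.
\]
Since $\sum_H2^{Hp/r}\P(\xi>b_H)<\infty$, in the $H$th term we may replace $X_i$ by $\max\{-b_H,\min\{X_i,b_H\}\}$. The means of these variables have absolute value at most $\E(\xi I(\xi>b_H))$ if $r\geq 1$, and at most $\E\min\{\xi,b_H\}$ if $r<1$. In either case the bound is $o(b_H^{1-r})=o(2^{-H}b_H)$, by dominated convergence and $\E\xi^r<\infty$. We may therefore center the truncated variables, and treat positive and negative parts separately. So let $Y_i=X_i^+$ for all $i$, or $Y_i=X_i^-$ for all $i$, and put
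\[
Y_{i,h}=\min\{Y_i,b_h\},\qquad\Delta_{i,h}=Y_{i,h}-Y_{i,h-1},\qquad S_{j,h}=\sum_{i\leq j}(Y_{i,h}-\E Y_{i,h}).
\]

For $j<2^H$ let $j_h=2^h\lfloor j/2^h\rfloor$. Telescoping $S_{j,h}-S_{j_h,h}$ gives Rio's identity
\[
S_{j,H}=\sum_{h=1}^H\Big(S_{j_{h-1},h-1}-S_{j_h,h-1}+\sum_{j_h<i\leq j}(\Delta_{i,h}-\E\Delta_{i,h})\Big).
\]
The first difference is either $0$ or a centered sum over the first half of the interval $J=(j_h,j_h+2^h]$. Since $\Delta_{i,h}\geq 0$, the inner sum has absolute value at most
\[
\Big|\sum_{i\in J}(\Delta_{i,h}-\E\Delta_{i,h})\Big|+2^{h+1}b_h\P(\xi>b_{h-1}).
\]
As $2^h\P(\xi>b_{h-1})\to 0$, we obtain
\[
\max_{j<2^H}|S_{j,H}|\leq 2\sum_{h=1}^HR_{h,H}+o(b_H)
\]
with a deterministic error term. Here $R_{h,H}$ is the largest absolute value among $2^{H-h+1}$ centered sums. Before centering, each sum has at most $2^h$ terms, which form a family in $\iC$ and are bounded by $\min\{|X_i|,b_h\}$.

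Let $\lambda=1$ if $p<2$, and $\lambda=\ell$ otherwise. Then $p<2\lambda$. By \eqref{e:Ros}, $\E R_{h,H}^{2\lambda}\lesssim 2^{H-h}b_h^{2\lambda}v_h$, where
\[
v_h=2^h\,\E\min\{\xi/b_h,1\}^{2\lambda}+\left(2^h\,\E\min\{\xi/b_h,1\}^2\right)^\lambda.
\]
We have $\sum_h2^{h\beta}v_h<\infty$. Indeed, Fact~\ref{f:sum} handles the first summand, and the second one if $p<2$. If $p\geq 2$, the second summand is $O(2^{h\ell(1-2/r)})$, and $\beta+\ell(1-2/r)<0$ by assumption.

Choose $\theta>0$ with $\eta=2\lambda/r-p/r-2\lambda\theta>0$. Split $\eps b_H$ into parts proportional to $2^{-\theta(H-h)}$ and apply Markov's inequality. For fixed $\eps$ this gives
\[
2^{H\beta}\,\P\Big(\sum_{h=1}^HR_{h,H}>\eps b_H\Big)\lesssim\sum_{h=1}^H2^{-\eta(H-h)}2^{h\beta}v_h,
\]
which is summable in $H$.
\end{proof}

\subsection{The case $r<1<p$}

We keep track of the dependence on $\eps$, since Section~\ref{s:MDS} needs it.

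\begin{theorem}\label{t:upper}
Let $r<1<p$, and let $\{X_n\}\in\iC$ be dominated by a variable $\xi$ with
\begin{equation}\label{e:dom}
\sum_{h\geq 0}\left(2^{hq}\,\P(\xi>2^h)\right)^s<\infty.
\end{equation}
In the exceptional case assume also that
\begin{equation}\label{e:exc}
\sum_{h\geq 0}\sup_n\E\left(X_n^2I(|X_n|>2^h)\right)<\infty.
\end{equation}
Put $A=\max\{kq,\beta/\alpha\}$. Then, uniformly in $\eps>0$,
\[
\sum_{n=1}^\infty n^{p/r-2}\,\P\Big(\sum_{i=1}^n|X_i|>\eps n^{1/r}\Big)\lesssim\eps^{-p}+\eps^{-A}.
\]
\end{theorem}

\begin{proof}
Condition \eqref{e:dom} implies $\E\xi^p<\infty$, since either $q>p$ or $(q,s)=(p,1)$. Passing to positive and negative parts, we may assume $X_i\geq 0$. For integers $1\leq j\leq p$ and for $a\geq 1$ define
\[
u_j(a)=a^{q-j}\sup_i\E\left(X_i^jI(X_i>a)\right).
\]
Let $c_h=2^{hq}\P(\xi>2^h)$. If $j<q$ and $2^h\leq a<2^{h+1}$, then
\[
u_j(a)\leq 2^q\sum_{i\geq 0}2^{-i(q-j)}c_{h+i}.
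\]
By Minkowski's inequality and \eqref{e:dom}, the $s$th power of the right side is summable in $h$. The sum of $1/n$ over those $n$ with $2^h\leq\eps n^\alpha<2^{h+1}$ is bounded uniformly in $h$ and $\eps$. Hence for $j<q$ the function $u_j$ is bounded, and
\begin{equation}\label{e:u}
\sum_{n:\,\eps n^\alpha\geq 1}\frac{u_j(\eps n^\alpha)^s}{n}\lesssim 1.
\end{equation}
If $j=q=p$, then $u_j$ is still bounded, by $\E\xi^p$. In the exceptional case \eqref{e:exc} gives \eqref{e:u} for $j=2$ as well.

For given $n$ put
\[
x=\eps n^{1/r},\qquad a=x/n=\eps n^\alpha,\qquad Z_i=\min\{(X_i-a)^+/x,\,1\},
\]
and define $T$ and $\mu_j$ as in Lemma~\ref{l:tail}. If $\max_{i\leq n}X_i\leq x$, then $S_n\leq x+xT$. So
\[
\P(S_n>(k+1)x)\leq n\P(\xi>x)+\P(T\geq k).
\]
It suffices to sum the right side with weights $n^{\beta-1}$. By Fact~\ref{f:sum}, the first term contributes $O(\eps^{-p})$. The indices $n$ with $a<\max\{1,\E\xi\}$ have total weight $O(\eps^{-\beta/\alpha})$, and $\beta/\alpha>p$. For the remaining $n$ we have $\mu_j\leq\mu_1\leq\E\xi/a\leq 1$, and
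\begin{equation}\label{e:mu}
\mu_j\leq n\,\E\min\{\xi/x,1\}^j\quad(j\geq 1),\qquad\mu_j\leq n^{1-j}a^{-q}u_j(a)\quad(j\leq p).
\end{equation}

Suppose first that $\beta\geq k$. Then $kq\alpha\geq\beta$. As $s\leq k$ and $u_1$ is bounded, \eqref{e:t1} yields
\[
n^\beta\,\P(T\geq k)\leq\eps^{-kq}n^{\beta-kq\alpha}u_1(a)^k\lesssim\eps^{-kq}u_1(a)^s.
\]
Since $q>1$, the contribution is $O(\eps^{-kq})$ by \eqref{e:u}.

Now let $\beta<k$, and consider one product $\mu_{j_1}\cdots\mu_{j_t}$ in \eqref{e:t2}. If some $j_i>p$, the product is at most $\mu_{j_i}$, so it contributes $O(\eps^{-p})$ by \eqref{e:mu} and Fact~\ref{f:sum}. Otherwise \eqref{e:mu} gives
\[
n^\beta\mu_{j_1}\cdots\mu_{j_t}\leq\eps^{-tq}n^{\eta(t)}\prod_{i=1}^tu_{j_i}(a),\qquad\eta(t)=\beta-k+t(1-q\alpha).
\]
We claim that such a product contributes $O(\eps^{-tq})$. The function $\eta$ is affine, with
\[
\eta(0)<0,\qquad\eta(k-\ell)=(k-\ell)\alpha(q_*-q)\leq 0.
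\]
Thus $\eta(t)<0$ unless $t=k-\ell$ and $q=q_*$. If $\eta(t)<0$, the claim follows because the $u_j$ are bounded. So assume $t=k-\ell$ and $q=q_*$, in which case $\eta(t)=0$.

If $q>p$, then $s=t$ and all $j_i<q$. Hence $\prod_iu_{j_i}\leq\sum_iu_{j_i}^s$, and \eqref{e:u} applies.

If $q=p$, then $s=1$, and it is enough that one factor satisfies \eqref{e:u}. This is so if some $j_i<p$. If all $j_i=p$, then $p\geq 2$ is an integer and $k=p(k-\ell)\geq pk/2$. This forces $p=2$ and $k=2\ell$. The equation $q_*=2$ now reads $(2-r)(\ell-1)=0$, so $k=2$, and $\beta<k$ means $r>2/3$. We are in the exceptional case, where \eqref{e:u} holds for $j=2$. The claim is proved.

All the powers of $1/\eps$ obtained have exponents in $[p,A]$, and the theorem follows.
\end{proof}

\subsection{Counterexamples}

In this subsection $m=4^j$ is the length of the $j$th block.

\begin{theorem}\label{t:low1}
Let $r<1$ and $q>p$, and put $a_j=4^{j\alpha}$. Let $\xi_j$, $j\geq 0$, be random variables with $\sup_j\E|\xi_j|<\infty$ such that
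\[
\sum_j\gamma_j^s=\infty,\qquad\text{where }\gamma_j=a_j^q\,\P(\xi_j\geq a_j).
\]
Then \eqref{S} fails for some admissible sequence in which $X_n$ has the law of $\xi_j$ for $4^j\leq n<4^{j+1}$.
\end{theorem}

\begin{proof}
Define the $j$th block by Lemma~\ref{l:ones} with $\pi_0=\P(\xi_j\geq a_j)=m^{-q\alpha}\gamma_j$, followed by \eqref{e:quant}. If all the indicators equal $1$, then $T_j\geq ma_j=m^{1/r}$. Therefore
\begin{equation}\label{e:min}
m^\beta\,\P(T_j\geq m^{1/r})\gtrsim\min\left\{m^{\beta-kq\alpha}\gamma_j^k,\ m^{\beta-\ell-(k-\ell)q\alpha}\gamma_j^{k-\ell}\right\}.
\end{equation}
If $\beta\geq k$, then $s=k$ and the two exponents of $m$ are $0$ and $\ell(\beta/k-1)\geq 0$. The minimum is at least $\min\{\gamma_j^s,1\}$.

If $\beta<k$, then $s=k-\ell$ and the exponents are $\ell\eta$ and $0$, where $\eta=(k-\beta)/(k-\ell)>0$. The minimum equals $\gamma_j^s$ when $\gamma_j\geq 4^{-j\eta}$, and the other $j$ contribute a finite amount to $\sum_j\gamma_j^s$.

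In both cases the sum of \eqref{e:min} over $j$ diverges, and Lemma~\ref{l:glue} applies.
\end{proof}

\begin{theorem}\label{t:low2}
Let $r\geq 1$ and $p-r\geq\ell(2-r)$. If $\E X=0$ and $0<\E X^2<\infty$, then \eqref{S} fails for some admissible sequence of variables with the law of $X$.
\end{theorem}

\begin{proof}
For large $j$ define the block by Lemma~\ref{l:bits} with $\nu=m/4$ and $y=\lfloor m^{1/r}/2\rfloor$, followed by \eqref{e:quant}. The lemma applies because $1/2<1/r\leq 1$, and $1/4\leq\pi\leq 1/2$. Let $N=\sum_iB_i$ and $e_b=\E(X_i\mid B_i=b)$. Then $\pi e_1+(1-\pi)e_0=0$ and
\[
e_1-e_0\geq e_1\geq\kappa_0:=2\int_{1/2}^1F^{-1}(u)\,\mathrm du>0.
\]
Condition on any values of the indicators with $N=\nu+y$. The variables of the block are then independent, and for large $j$ their sum has mean
\[
(N-m\pi)(e_1-e_0)\geq(y-\sqrt\nu)\kappa_0\geq\kappa_0m^{1/r}/3.
\]
Its variance is at most $4m\E X^2=o(m^{2/r})$. Chebyshev's inequality gives
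\[
\P(T_j\geq\kappa_0m^{1/r}/4)\geq\tfrac12\P(N=\nu+y)\gtrsim m^{\ell(1-2/r)}\geq m^{-\beta}.
\]
Unconditionally, $\E T_j=0$ and $\Var T_j\leq m\E X^2$. So both hypotheses of Lemma~\ref{l:glue} hold with $\kappa=\kappa_0/8$.
\end{proof}

In the exceptional case we superimpose independent constructions at many scales.

\begin{theorem}\label{t:low3}
Let $p=2$ and $2/3<r<1$. If $\E X^2<\infty$ and $\E(X^2\log^+|X|)=\infty$, then \eqref{S} fails for some pairwise independent sequence of variables with the law of $X$.
\end{theorem}

\begin{proof}
Let $\pi_h=\P(2^h<X\leq 2^{h+1})$. Replacing $X$ by $-X$ if necessary, we may assume $\sum_{h\geq 1}h4^h\pi_h=\infty$. Here $0<\alpha<1/2$. Fix $\gamma\in(\alpha,1/2)$ and let
\[
H_j=\{h:m^\alpha\leq 2^h\leq m^\gamma\},\qquad H_j'=\{h\in H_j:m\pi_h\geq K\},
\]
where $K$ is the constant for $k=2$. Each large $h$ belongs to $H_j$ for at least a constant times $h$ values of $j$. The sum of $4^h\pi_h$ over $H_j\setminus H_j'$ is $O(m^{2\gamma-1})$, which is summable in $j$. Thus
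\begin{equation}\label{e:div}
\sum_j\sum_{h\in H_j'}4^h\pi_h=\infty.
\end{equation}

Fix a large $j$. For $h\in H_j'$ put $\nu_h=\lfloor m\pi_h\rfloor$ and $y_h=\lceil m^{1/r}2^{-h}/4\rceil$. Since $\nu_h\leq m4^{-h}\E X^2$ and $y_h\leq m/4+1$, Lemma~\ref{l:bits} applies to $m,\nu_h,y_h$ and the class $\iI_2$. Let $(B_{h,i})_{i\leq m}$ be the resulting indicators, with mean $\nu_h/m\leq\pi_h$, chosen independently for different $h$. The events $E_h=\{\sum_iB_{h,i}=\nu_h+y_h\}$ are independent. As $\beta=2/r-1$,
\begin{equation}\label{e:Delta}
\Delta_j:=\sum_{h\in H_j'}\P(E_h)\gtrsim\sum_{h\in H_j'}\frac{\nu_h}{y_h^2}\gtrsim m^{-\beta}\sum_{h\in H_j'}4^h\pi_h.
\end{equation}

Let $Y_i=\max_h2^hB_{h,i}$, with $Y_i=0$ if $H_j'$ is empty. These variables are pairwise independent copies of a variable $Y$ with $\P(Y\geq t)\leq\P(X\geq t)$ for $t>0$, and $\P(Y=0)\geq 1/2$. On $\bigcup_hE_h$ we have $\sum_iY_i\geq m^{1/r}/4$, and this event has probability at least $1-e^{-\Delta_j}$.

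Take i.i.d.\ uniform variables $U_i$ on $(0,1)$, independent of all the indicators. Define the block, indexed for the moment by $1\leq i\leq m$, by
\[
X_i=F^{-1}\big(\P(Y<t)+U_i\P(Y=t)\big)\qquad\text{on }\{Y_i=t\}.
\]
The argument of $F^{-1}$ is uniform, so the $X_i$ are pairwise independent with the law of $X$. If $Y_i>0$, then $X_i\geq Y_i$. Hence $X_i\geq Y_i-W_i$ always, where $W_i=|F^{-1}(U_i\P(Y=0))|$. The $W_i$ are independent of the indicators, and $\E W_i\leq 2\E|X|$. For large $j$, Markov's inequality gives $\sum_iW_i\leq m^{1/r}/8$ with probability at least $1/2$. Therefore
\[
\P(T_j\geq m^{1/r}/8)\gtrsim\min\{\Delta_j,1\}.
\]
By \eqref{e:div} and \eqref{e:Delta}, Lemma~\ref{l:glue} applies.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:id}}

In both theorems (2) trivially implies (3). Note that if $q<\infty$ and $r<1<p$ fails, then $p-r<\ell(2-r)$ and $(q,s)=(p,1)$. So Theorems~\ref{t:Rio} and~\ref{t:upper} together cover all cases with $q<\infty$.

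\begin{proof}[Proof of Theorem~\ref{t:main}]
Assume (1), and let $C=\sup_n\E(|X_n|^qf(|X_n|))<\infty$. As in \cite{RT}, choose $\xi\geq 0$ with $\P(\xi>t)=\sup_n\P(|X_n|>t)$. This is possible because the supremum is non-increasing, right-continuous, and at most $C/(t^qf(t))$ for $t>0$. The last bound gives \eqref{e:dom}. In the exceptional case we have $\E(X_n^2I(|X_n|>2^h))\leq C/f(2^h)$, which gives \eqref{e:exc}. Now \eqref{M} follows from Theorem~\ref{t:Rio} or Theorem~\ref{t:upper}. Centering is used only if $r\geq 1$.

Suppose that (1) fails. If $q=p$, the independent sequence of Theorem~\ref{t:BT} contradicts (3). If $p<q<\infty$, then $r<1$ and $q>2$. For large $j$ let $\xi_j$ take each of the values $\pm a_j$ with probability $1/(a_j^qf(a_j))$, and the value $0$ otherwise. For the other $j$ let $\xi_j=0$. These variables are centered, have bounded first absolute moments, and satisfy $\E(|\xi_j|^qf(|\xi_j|))\leq 2$. Since $\gamma_j=1/f(a_j)$ for large $j$, Theorem~\ref{t:low1} contradicts (3).

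If $q=\infty$, apply Theorem~\ref{t:low2} to a symmetric sign. All these counterexamples are admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}]
Assume (1) and take $\xi=|X|$. Then \eqref{e:dom} is \eqref{e:Lor}, and $\E(X^2\log^+|X|)<\infty$ implies \eqref{e:exc}. Theorems~\ref{t:Rio} and~\ref{t:upper} give (2).

Assume (3). Theorem~\ref{t:BK} shows that $\E|X|^p<\infty$, and that $\E X=0$ if $r\geq 1$. If $q=\infty$, then $p\geq 2$ and Theorem~\ref{t:low2} contradicts (3). So $q<\infty$. If $q=p$, then \eqref{e:Lor} holds already.

Suppose that $q>p$ and \eqref{e:Lor} fails. By monotonicity of the tail, the series $\sum_j(a_j^q\P(|X|\geq a_j))^s$ diverges. As $p>2$, we also have $\E|X|<\infty$. So Theorem~\ref{t:low1} applies with $\xi_j=X$ for all $j$, or with $\xi_j=-X$ for all $j$. After a change of sign in the second case, this contradicts (3).

Finally, in the exceptional case Theorem~\ref{t:low3} gives $\E(X^2\log^+|X|)<\infty$.
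\end{proof}

\section{Martingale difference sequences}\label{s:MDS}

We prove Theorem~\ref{t:MDS} by applying the preceding results to $Q_n=X_1^2+\dots+X_n^2$ with parameters $(r/2,p/2)$. This change leaves the weights $n^{p/r-2}$ unaltered. As in \cite{BT}, the link between $M_n$ and $Q_n$ is the following inequality \cite[Theorem~1.1]{BDG}. See Giraudo \cite{Gi} for Baum--Katz estimates based on the conditional variances instead.

\begin{theorem}[Burkholder--Davis--Gundy]\label{t:BDG}
Let $\Phi\colon[0,\infty)\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(2u)\leq c\Phi(u)$ for all $u$. Then every martingale difference sequence satisfies $\E\Phi(M_n)\leq C\,\E\Phi(\sqrt{Q_n})$, where $C$ depends only on $c$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:MDS}]
Put $\tilde f(x)=f(\sqrt x)$. Condition (1) holds for $f$ if and only if it holds for $\tilde f$.

Assume (1), and let $\{X_n\}$ be as in (2). Then $Y_n=X_n^2$ defines a sequence in $\iC$ with $\sup_n\E(Y_n^{\tilde q/2}\tilde f(Y_n))<\infty$, and $r/2<1<p/2$. As in the proof of Theorem~\ref{t:main}, this sequence satisfies the hypotheses of Theorem~\ref{t:upper} for $(r/2,p/2)$. So there is an $A'\geq p$ such that, uniformly in $t>0$,
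\begin{equation}\label{e:Q}
\sum_nn^{p/r-2}\,\P\left(\sqrt{Q_n}>tn^{1/r}\right)\lesssim t^{-p}+t^{-A'}.
\end{equation}
Fix $w>A'$. Let $\Phi(u)=u^w$ for $u\leq 1$ and $\Phi(u)=1+w(u-1)$ for $u\geq 1$. This function is convex, and $u\Phi'(u)\leq w\Phi(u)$ implies $\Phi(2u)\leq 2^w\Phi(u)$. By Markov's inequality and Theorem~\ref{t:BDG}, for $x>0$,
\[
\P(M_n>x)\lesssim\E\Phi\left(\sqrt{Q_n}/x\right)=\int_0^\infty\Phi'(u)\,\P\left(\sqrt{Q_n}>ux\right)\mathrm du.
\]
Take $x=\eps n^{1/r}$ and use \eqref{e:Q}. The series in \eqref{M} is at most a constant times
\[
\int_0^\infty\min\{u^{w-1},1\}\left((\eps u)^{-p}+(\eps u)^{-A'}\right)\mathrm du,
\]
which is finite because $1<p\leq A'<w$. This proves (2), and (2) implies (3).

Suppose now that (1) fails. Theorem~\ref{t:main} for $(r/2,p/2)$ and $\tilde f$ provides a sequence $\{Y_n\}\in\iC$ with $\sup_n\E(|Y_n|^{\tilde q/2}\tilde f(|Y_n|))<\infty$ that violates the corresponding version of \eqref{S}. After changing all signs if necessary, for some $\eps>0$ we have
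\begin{equation}\label{e:Ydiv}
\sum_nn^{p/r-2}\,\P\Big(\sum_{i=1}^nY_i^+>\eps n^{2/r}\Big)=\infty.
\end{equation}
Let $\sigma_n$ be i.i.d.\ symmetric signs, independent of $\{Y_n\}$, and set $X_n=\sigma_n\sqrt{Y_n^+}$. This is a martingale difference sequence with $\{|X_n|\}\in\iC$ and the moment bound in (2). It is $k$-wise independent if $\{Y_n\}$ is. Conditionally on $\{Y_i\}$, the second moment of $S_n$ is $Q_n=\sum_{i\leq n}Y_i^+$ and its fourth moment is at most $3Q_n^2$. By the Paley--Zygmund inequality, $S_n^2\geq Q_n/2$ with conditional probability at least $1/12$. Hence
\[
\P\left(|S_n|>\sqrt{\eps/2}\;n^{1/r}\right)\geq\tfrac1{12}\,\P(Q_n>\eps n^{2/r}),
\]
and \eqref{e:Ydiv} shows that \eqref{S} fails.
\end{proof}

\end{document}
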